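\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\normeu}[1]{\left\| #1 \right\|_2}
\newcommand{\normstar}[1]{\left\| #1 \right\|_{\star}}
\newcommand{\inp}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\urho}{\underline{\rho}}
\newcommand{\utheta}{\underline{\theta}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{A Short Convergence Proof for LMO-based Methods with Second-Order Momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
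Optimizers built on a Linear Minimization Oracle (LMO) can be accelerated by adding a Hessian-vector product to their momentum. Khirirat, Sadiev, Demidovich and Richt\'arik gave $\cO(1/K^{1/3})$ bounds for two such methods under relaxed smoothness in an arbitrary norm. The main difficulty is that the error of the Hessian correction grows with the gradient norm. In this paper, we prove both bounds by one short argument. We split that error, with weights known before it is sampled, into bounded centered noise and a small fraction of the gradient. The noise averages out, and the descent of the objective pays for the rest. The proof is self-contained, keeps the original assumptions, and matches or improves every constant. It also removes the norm-equivalence factor from the stepsize of the first method.
\end{abstract}

\section{Introduction}

LMO-based methods choose each step by minimizing the inner product with a momentum vector over a norm ball. They include Muon~\citep{jordan}, Scion~\citep{pethick} and Gluon~\citep{riabinin}. With Polyak momentum, they drive the expected gradient norm to zero at the rate $\cO(1/K^{1/4})$. \citet[Theorems 1 and 2]{khirirat} obtained $\cO(1/K^{1/3})$ for $(L_0,L_1)$-smooth objectives by using second-order momentum. Their Variant~1 evaluates the Hessian at a random point of the last step, and their Variant~2 evaluates it at the endpoint.

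Both results depend on the residual $r_k$, the difference between the exact Hessian-vector product and the change in the gradient that it estimates. In Variant~1 with stepsize $\eta$, the residual has conditional mean zero and size
\[
\cO\big(\eta L_0+\eta L_1\normstar{\nabla f(x_k)}\big).
\]
Neither usual way of summing errors suits this bound. The triangle inequality ignores cancellation, so the $L_0$ term leaves an error that does not vanish as $K$ grows. Orthogonality uses cancellation, but the $L_1$ term then produces $\E\normstar{\nabla f(x_k)}^2$, whereas an LMO step controls only $\E\normstar{\nabla f(x_k)}$.

Each method does handle the term on which the other fails. We therefore divide the vector $r_k$ itself in proportion to the two terms of its bound:
\begin{equation}\label{eq:split}
r_k=\frac{L_0}{L_0+L_1\normstar{\nabla f(x_k)}}\,r_k
+\frac{L_1\normstar{\nabla f(x_k)}}{L_0+L_1\normstar{\nabla f(x_k)}}\,r_k .
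\end{equation}
The weights depend only on the past. Hence the first part is still centered, and it has a deterministic bound, so orthogonality applies. The second part is bounded by a multiple of the gradient norm, so the triangle inequality suffices.

\section{Contributions}

First, we give a complete proof of the two main theorems of \citet{khirirat}. Both follow from one lemma, whose proof is a variance recursion and a telescoping sum. No result from the optimization literature is assumed.

Second, we work directly with the largest gradient norm along a step. One linear inequality for this quantity replaces the exponential growth estimates usually derived from relaxed smoothness.

Third, we allow a larger stepsize for Variant~1. The second part of~\eqref{eq:split} is never measured in the Euclidean norm, so the norm-equivalence ratio $\bar\rho/\urho$, defined in~\eqref{eq:norms}, drops out of the stepsize condition. Table~\ref{tab:compare} compares the two analyses.

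\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.24\textwidth}p{0.38\textwidth}p{0.28\textwidth}}
\bf Ingredient & \bf \citet{khirirat} & \bf This paper\\ \hline\hline
Relaxed smoothness & Exponential estimates adapted from \citet{chen}, and a further Taylor lemma & One linear inequality\\
Residual of Variant 1 & Gradient-dependent second moment & The split~\eqref{eq:split}\\
Accumulated error & Unrolled recursions and double sums, for each variant & One telescoping sum for both variants\\
Base stepsize, Variant 1 & $(\urho/\bar\rho)/(80L_1)$ & Any value up to $1/(20L_1)$\\ \hline\hline
\end{tabular}
\caption{Ingredients of the two analyses.}
\label{tab:compare}
\end{table}

\section{Related Works}

\textbf{Stochastic momentum methods.}
We use the scheme of \citet{cm20}, which combines a descent inequality for normalized steps with a separation of the momentum error into noise and bias. Versions for general norms appear in \citet{cm21}, \citet{pethick} and \citet{kovalev}. Adding a momentum error term to the objective to form a potential is also standard~\citep{storm,tran}. Variant~1 goes back to \citet{zhang20} and \citet{saleh}, and Variant~2 to \citet{tran}.

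\textbf{Gradient-dependent noise.}
The closest earlier technique is that of \citet{jin} for normalized momentum with affine variance. It reaches first moments of the gradient by a backward induction, applying the conditional Jensen inequality to one term of the unrolled error at a time. \citet{liu23} analyze normalized STORM in the Euclidean norm with a gradient-dependent correction error. \citet[Lemma 4.3]{liuzhou} offer another route, through a vector inequality of Burkholder--Davis--Gundy type. The split~\eqref{eq:split} makes both the induction and that inequality unnecessary here. Decomposing a martingale into a controlled part and an absolutely summable part is a classical idea~\citep{davis}, and~\eqref{eq:split} is an elementary instance of it.

\textbf{Accelerated LMO-based methods.}
The original proof for Variant~1 passes over the moment issue. In Appendix~C of \citet{khirirat}, the quantity $A_{k+1}$ contains $\E\normstar{\nabla f(x_k)}^2$ in Step~4. Step~5 drops the expectation and restores it after taking a square root, which replaces a root mean square by a mean that can be smaller. The backward induction, which their Appendix~F carries out for another method, is a way to repair this step. Our proof confirms their stated bound.

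\citet[Assumption 8]{qian} study variance-reduced Gluon when the variance of the correction has a bound independent of the gradient, so the issue does not arise there. The work of \citet{khirirat} also forms Chapter~8 of \citet{sadiev}, and \citet{chayti} analyze a different second-order method, with random stepsizes, under relaxed smoothness. We have not examined the full proofs in these last two works.

\textbf{Relaxed smoothness.}
The $(L_0,L_1)$ condition is due to \citet{zhang19}, and its symmetric form to \citet{chen}. Controlling the gradient along a short step is a standard part of this theory. Lemma~\ref{lem:segment} is an elementary version of that estimate.

\section{Problem Formulation}

We adopt the setting of \citet{khirirat}. The problem is
\[
\min_{x\in\R^d}\ f(x):=\E_{\xi\sim\cD}[f_\xi(x)],
\]
where $f$ is twice differentiable and may be nonconvex. Fix a norm $\norm{\cdot}$ with dual norm $\normstar{\cdot}$, and positive constants such that, for all $x$,
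\begin{equation}\label{eq:norms}
\urho\normeu{x}\le\normstar{x}\le\bar\rho\normeu{x},
\qquad \utheta\normeu{x}\le\norm{x}.
\end{equation}
We write $[x,y]$ for the segment joining $x$ and $y$. The constants $\sigma_g,\sigma_H,L_0,L_1,M_0,M_1$ below are nonnegative.

\begin{assumption}\label{as:noise}
For all $x,w\in\R^d$, we have $\E_\xi[\nabla f_\xi(x)]=\nabla f(x)$, $\E_\xi[\nabla^2f_\xi(x)]=\nabla^2f(x)$, and
\[
\E_\xi\normeu{\nabla f_\xi(x)-\nabla f(x)}^2\le\sigma_g^2,\qquad
\E_\xi\normeu{(\nabla^2f_\xi(x)-\nabla^2f(x))w}^2\le\sigma_H^2\normeu{w}^2 .
\]
\end{assumption}

\begin{assumption}\label{as:lower}
The infimum $f_{\inf}$ of $f$ is finite.
\end{assumption}

\begin{assumption}\label{as:grad}
For all $x,y\in\R^d$,
\[
\normstar{\nabla f(x)-\nabla f(y)}\le\Big(L_0+L_1\sup_{z\in[x,y]}\normstar{\nabla f(z)}\Big)\norm{x-y}.
\]
\end{assumption}

\begin{assumption}\label{as:hess}
For all $x,y\in\R^d$, with $\norm{A}_{\rm op}:=\sup_{\norm{w}\le1}\normstar{Aw}$,
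\[
\norm{\nabla^2f(x)-\nabla^2f(y)}_{\rm op}\le\Big(M_0+M_1\sup_{z\in[x,y]}\normstar{\nabla f(z)}\Big)\norm{x-y}.
\]
\end{assumption}

Only Variant~2 needs Assumption~\ref{as:hess}.

\section{LMO-based Methods with Second-order Momentum}

Algorithm~\ref{alg} is the method of \citet{khirirat} in the case covered by their theorems, namely constant parameters and scaling factor $\beta_k=1-\alpha$. The point $x_0$ is fixed, and $m_0$ may be random. All samples are independent of each other and of $m_0$. Ties in the LMO are broken by a measurable rule.

\begin{algorithm}[h]
\caption{LMO-based method with second-order momentum}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0,m_0\in\R^d$, $\eta>0$, $\alpha\in(0,1)$, and an integer $K\ge1$
\FOR{$k=0,1,\dots,K$}
\STATE Choose $s_k\in\operatorname{argmin}_{\norm{s}\le\eta}\inp{m_k}{s}$, and set $x_{k+1}=x_k+s_k$
\STATE Draw $b_{k+1}$ uniformly from $(0,1)$ in Variant 1, or set $b_{k+1}=1$ in Variant 2
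\STATE Set $\hat x_{k+1}=x_k+b_{k+1}s_k$, and draw $\xi_{k+1}\sim\cD$
\STATE Set $m_{k+1}=(1-\alpha)\big(m_k+\nabla^2f_{\xi_{k+1}}(\hat x_{k+1})s_k\big)+\alpha\nabla f_{\xi_{k+1}}(x_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

From now on, for a base stepsize $\hat\eta>0$, we take
\begin{equation}\label{eq:params}
\alpha=\frac{1}{(K+1)^{2/3}},\qquad \eta=\frac{\hat\eta}{(K+1)^{2/3}}.
\end{equation}
With $e_0:=m_0-\nabla f(x_0)$, the two bounds share the terms
\[
R_K:=\frac{2(f(x_0)-f_{\inf})}{\hat\eta(K+1)^{1/3}}
+\frac{4(\E\normstar{e_0}+\bar\rho\sigma_g)}{(K+1)^{1/3}}
+\frac{\hat\eta L_0\exp(L_1\hat\eta)}{(K+1)^{2/3}}
+4\frac{\bar\rho}{\utheta}\frac{\hat\eta\sigma_H}{(K+1)^{1/3}} .
\]

\begin{theorem}[Variant 1 of Algorithm~\ref{alg}]\label{thm:1}
Under Assumptions~\ref{as:noise}--\ref{as:grad}, Variant~1 with parameters~\eqref{eq:params} and $L_1\hat\eta\le1/20$ satisfies
\[
\frac1{K+1}\sum_{k=0}^K\E\normstar{\nabla f(x_k)}
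\le R_K+8\frac{\bar\rho}{\urho}\frac{\hat\eta L_0\exp(L_1\hat\eta)}{(K+1)^{1/3}} .
\]
\end{theorem}

\begin{theorem}[Variant 2 of Algorithm~\ref{alg}]\label{thm:2}
Under Assumptions~\ref{as:noise}--\ref{as:hess}, Variant~2 with parameters~\eqref{eq:params} and $\max\{L_1,\sqrt{M_1}\}\,\hat\eta\le1/3$ satisfies
\[
\frac1{K+1}\sum_{k=0}^K\E\normstar{\nabla f(x_k)}
\le R_K+\frac{2\hat\eta^2}{(K+1)^{2/3}}\Big(M_0+\frac23M_1\hat\eta L_0\exp(L_1\hat\eta)\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lemmas}--\ref{app:2}.

\textbf{Recovering the original theorems.}
Each left-hand side is at least $\min_{0\le k\le K}\E\normstar{\nabla f(x_k)}$. Taking $\hat\eta=\frac13\min\{1/L_1,1/\sqrt{M_1}\}$ in Theorem~\ref{thm:2} therefore gives exactly Theorem~2 of \citet{khirirat}. Their Theorem~1 uses $\hat\eta=(\urho/\bar\rho)/(80L_1)$, which is admissible above because $\urho\le\bar\rho$. Its right-hand side is ours with two coefficients enlarged. It has $8$ in place of $4$ in the $\sigma_H$ term, and
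\[
12\Big(\exp(L_1\hat\eta)+\sqrt{L_1\hat\eta}\,\exp(L_1\hat\eta)+2\Big)
\quad\text{in place of}\quad 8\exp(L_1\hat\eta).
\]
So it follows from Theorem~\ref{thm:1}.

\textbf{Range of stepsizes.}
For $\norm{\cdot}=\norm{\cdot}_\infty$, the best ratio $\bar\rho/\urho$ is $\sqrt d$. The original stepsize for Variant~1 then shrinks with the dimension, while our condition involves only $L_1$. Our statements also cover $L_1=0$ and $M_1=0$.

\section{Conclusion}

The $\cO(1/K^{1/3})$ bounds for both second-order momentum variants follow from the usual noise and bias analysis of normalized momentum, once the residual is divided as in~\eqref{eq:split}. The part of the residual that scales with the gradient should be treated as bias, even when it is centered. Second moments of the gradient then never enter the proof.

\begin{thebibliography}{99}\small

\bibitem[Chayti and Fakhouri(2026)]{chayti}
E.~M. Chayti and M.~Fakhouri.
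RanSOM: Second-order momentum with randomized scaling for constrained and unconstrained optimization. arXiv:2602.06824, 2026.

\bibitem[Chen et~al.(2023)]{chen}
Z.~Chen, Y.~Zhou, Y.~Liang, and Z.~Lu.
Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. In \emph{ICML}, 2023.

\bibitem[Cutkosky and Mehta(2020)]{cm20}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Cutkosky and Mehta(2021)]{cm21}
A.~Cutkosky and H.~Mehta.
High-probability bounds for non-convex stochastic optimization with heavy tails. In \emph{NeurIPS}, 2021.

\bibitem[Cutkosky and Orabona(2019)]{storm}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.

\bibitem[Davis(1970)]{davis}
B.~Davis.
On the integrability of the martingale square function. \emph{Israel Journal of Mathematics}, 8:187--190, 1970.

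\bibitem[Jin et~al.(2021)]{jin}
J.~Jin, B.~Zhang, H.~Wang, and L.~Wang.
Non-convex distributionally robust optimization: Non-asymptotic analysis. In \emph{NeurIPS}, 2021. arXiv:2110.12459.

\bibitem[Jordan et~al.(2024)]{jordan}
K.~Jordan, Y.~Jin, V.~Boza, J.~You, F.~Cesista, L.~Newhouse, and J.~Bernstein.
Muon: An optimizer for hidden layers in neural networks. 2024.

\bibitem[Khirirat et~al.(2025)]{khirirat}
S.~Khirirat, A.~Sadiev, Y.~Demidovich, and P.~Richt\'arik.
Better LMO-based momentum methods with second-order information. arXiv:2512.13227, December 2025.

\bibitem[Kovalev(2025)]{kovalev}
D.~Kovalev.
Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

\bibitem[Liu et~al.(2023)]{liu23}
Z.~Liu, S.~Jagabathula, and Z.~Zhou.
Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv:2302.06032, 2023.

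\bibitem[Liu and Zhou(2025)]{liuzhou}
Z.~Liu and Z.~Zhou.
Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. In \emph{ICLR}, 2025. arXiv:2412.19529.

\bibitem[Pethick et~al.(2025)]{pethick}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

\bibitem[Qian et~al.(2025)]{qian}
X.~Qian, H.~Rammal, D.~Kovalev, and P.~Richt\'arik.
Muon is provably faster with momentum variance reduction. arXiv:2512.16598, 2025.

\bibitem[Riabinin et~al.(2025)]{riabinin}
A.~Riabinin, E.~Shulgin, K.~Gruntkowska, and P.~Richt\'arik.
Gluon: Making Muon \& Scion great again! arXiv:2505.13416, 2025.

\bibitem[Sadiev(2026)]{sadiev}
A.~Sadiev.
From imperfect information to controlled steps: Stochastic optimization under heavy-tailed noise and compression. arXiv:2611.11459, 2026.

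\bibitem[Salehkaleybar et~al.(2022)]{saleh}
S.~Salehkaleybar, S.~Khorasani, N.~Kiyavash, N.~He, and P.~Thiran.
Momentum-based policy gradient with second-order information. arXiv:2205.08253, 2022.

\bibitem[Tran and Cutkosky(2022)]{tran}
H.~Tran and A.~Cutkosky.
Better SGD using second-order momentum. In \emph{NeurIPS}, 2022.

\bibitem[Zhang et~al.(2019)]{zhang19}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie.
Why gradient clipping accelerates training: A theoretical justification for adaptivity. arXiv:1905.11881, 2019.

\bibitem[Zhang et~al.(2020)]{zhang20}
M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani, and A.~Karbasi.
One sample stochastic Frank-Wolfe. In \emph{AISTATS}, 2020.

\end{thebibliography}

\appendix

\section{Notations}

We write
\[
g_k:=\nabla f(x_k),\qquad e_k:=m_k-g_k,\qquad
\ell_k:=L_0+L_1\normstar{g_k},\qquad \gamma:=1+L_1\hat\eta,
\]
and define the residual by
\[
r_k:=\nabla^2f(\hat x_{k+1})s_k-(g_{k+1}-g_k).
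\]
Let $\cF_k$ be the $\sigma$-algebra generated by $m_0$ and $(\xi_j,b_j)_{1\le j\le k}$, and let $\E_k$ denote expectation given $\cF_k$. The vectors $x_k$, $s_k$ and $x_{k+1}$ are $\cF_k$-measurable.

\section{Useful Lemmas}\label{app:lemmas}

In this section, Assumptions~\ref{as:noise}--\ref{as:grad} hold and $L_1\hat\eta\le1/3$, as in both theorems. In particular, $\gamma\le4/3$. Since $K\ge1$, we also have $\alpha\le2^{-2/3}<2/3$, so $\eta=\alpha\hat\eta\le\frac23\hat\eta$.

\begin{lemma}\label{lem:segment}
On $[x_k,x_{k+1}]$, the gradient is $\gamma\ell_k$-Lipschitz from $\norm{\cdot}$ to $\normstar{\cdot}$, and its dual norm is at most $\gamma(\normstar{g_k}+\eta L_0)$.
\end{lemma}

\begin{proof}
Let $G$ be the maximum of the continuous function $\normstar{\nabla f}$ on the segment. By Assumption~\ref{as:grad}, the gradient is $(L_0+L_1G)$-Lipschitz there, so $G\le\normstar{g_k}+\eta(L_0+L_1G)$. Rearranging gives
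\[
G\le\frac{\normstar{g_k}+\eta L_0}{1-L_1\eta},\qquad
L_0+L_1G\le\frac{\ell_k}{1-L_1\eta}.
\]
Finally, $1/(1-L_1\eta)\le\gamma$, because $(1+a)(1-\frac23a)\ge1$ for $a=L_1\hat\eta\in[0,\frac13]$.
\end{proof}

The next lemma reduces both theorems to a decomposition of the residual.

\begin{lemma}\label{lem:main}
Let $U,W\ge0$ be constants. Suppose that, for each $k$, we have $r_k=\alpha(u_k+w_k)$, where $u_k$ is $\cF_{k+1}$-measurable and
\[
\E_k[u_k]=0,\qquad \normeu{u_k}\le U,\qquad \normstar{w_k}\le W+\tfrac18\normstar{g_k}.
\]
Then
\[
\frac1{K+1}\sum_{k=0}^K\E\normstar{g_k}\le R_K+\frac{4\bar\rho U}{(K+1)^{1/3}}+4W .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1) Bounding the change in the objective.}
The LMO gives $\inp{m_k}{s_k}=-\eta\normstar{m_k}$, so
\[
\inp{g_k}{s_k}\le-\eta\normstar{m_k}+\eta\normstar{e_k}\le-\eta\normstar{g_k}+2\eta\normstar{e_k}.
\]
Integrating the Lipschitz bound of Lemma~\ref{lem:segment} along the step gives $f(x_{k+1})\le f(x_k)+\inp{g_k}{s_k}+\frac12\gamma\ell_k\eta^2$. As $\gamma L_1\eta\le1/2$, we obtain
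\begin{equation}\label{eq:descent}
\frac34\normstar{g_k}\le\frac{f(x_k)-f(x_{k+1})}{\eta}+2\normstar{e_k}+\frac{\gamma L_0\eta}{2}.
\end{equation}

\medskip\noindent
\textbf{Step 2) Averaging the noise.}
Subtracting $g_{k+1}$ from the momentum update gives
\begin{equation}\label{eq:error}
e_{k+1}=(1-\alpha)(e_k+\alpha w_k)+\alpha n_k,
\end{equation}
where
\[
n_k:=\big(\nabla f_{\xi_{k+1}}(x_{k+1})-g_{k+1}\big)
+(1-\alpha)\Big(\big(\nabla^2f_{\xi_{k+1}}(\hat x_{k+1})-\nabla^2f(\hat x_{k+1})\big)\frac{s_k}{\alpha}+u_k\Big).
\]
Assumption~\ref{as:noise} applies to the two oracle errors conditionally on $\cF_k$ and $b_{k+1}$, and $\normeu{s_k/\alpha}\le\hat\eta/\utheta$. Hence $\E_k[n_k]=0$, and the triangle inequality in $L^2$ gives
\[
\big(\E\normeu{n_k}^2\big)^{1/2}\le\sigma:=\sigma_g+\hat\eta\sigma_H/\utheta+U .
\]
Set $z_0:=0$ and $z_{k+1}:=(1-\alpha)z_k+\alpha n_k$. Since $z_k$ is $\cF_k$-measurable, $\E\inp{z_k}{n_k}=0$, and so $\E\normeu{z_{k+1}}^2\le(1-\alpha)\E\normeu{z_k}^2+\alpha^2\sigma^2$. It follows that $\E\normeu{z_k}^2\le\alpha\sigma^2$ for all $k$. By~\eqref{eq:norms} and Jensen's inequality,
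\begin{equation}\label{eq:noise}
\E\normstar{z_k}\le\bar\rho\sigma\sqrt\alpha .
\end{equation}

\medskip\noindent
\textbf{Step 3) Telescoping the remaining error.}
Let $y_k:=e_k-z_k$. Then $y_0=e_0$, and~\eqref{eq:error} gives $\normstar{y_{k+1}}\le(1-\alpha)\normstar{y_k}+\alpha\normstar{w_k}$. Therefore
\[
\normstar{e_k}\le\normstar{z_k}+\normstar{y_k}
\le\normstar{z_k}+\frac{\normstar{y_k}-\normstar{y_{k+1}}}{\alpha}+W+\frac18\normstar{g_k}.
\]
Substitute this into~\eqref{eq:descent}. With $\Phi_k:=(f(x_k)-f_{\inf})/\eta+2\normstar{y_k}/\alpha\ge0$, the result is
\[
\normstar{g_k}\le2(\Phi_k-\Phi_{k+1})+4\normstar{z_k}+4W+\gamma L_0\eta .
\]
Averaging over $k$, then taking expectations and using~\eqref{eq:noise}, we get
\[
\frac1{K+1}\sum_{k=0}^K\E\normstar{g_k}
\le\frac{2(f(x_0)-f_{\inf})}{\eta(K+1)}+\frac{4\E\normstar{e_0}}{\alpha(K+1)}
+4\bar\rho\sigma\sqrt\alpha+4W+\gamma L_0\eta .
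\]
The claim follows from~\eqref{eq:params} and $\gamma\le\exp(L_1\hat\eta)$.
\end{proof}

To decompose the residual, put $\phi(t):=\nabla f(x_k+ts_k)$ for $t\in[0,1]$. This function has derivative $\phi'(t)=\nabla^2f(x_k+ts_k)s_k$. By Lemma~\ref{lem:segment} it is $\gamma\ell_k\eta$-Lipschitz, and hence absolutely continuous. Thus
\begin{equation}\label{eq:residual}
r_k=\phi'(b_{k+1})-\int_0^1\phi'(t)\,dt,
\qquad \normstar{\phi'(t)}\le\gamma\ell_k\eta\quad(0\le t\le1).
\end{equation}

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

Since $b_{k+1}$ is uniform and independent of $\cF_k$, equation~\eqref{eq:residual} gives $\E_k[r_k]=0$ and $\normstar{r_k}/\alpha\le2\gamma\hat\eta\ell_k$. As in~\eqref{eq:split}, set
\[
u_k:=\frac{L_0}{\ell_k}\cdot\frac{r_k}{\alpha},\qquad
w_k:=\frac{L_1\normstar{g_k}}{\ell_k}\cdot\frac{r_k}{\alpha}.
\]
If $\ell_k=0$, then $r_k=0$ and we take both weights to be zero. The weights lie in $[0,1]$ and are $\cF_k$-measurable, so $\E_k[u_k]=0$. Moreover, by~\eqref{eq:norms} and $L_1\hat\eta\le1/20$,
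\[
\normeu{u_k}\le\frac{2\gamma\hat\eta L_0}{\urho},\qquad
\normstar{w_k}\le2\gamma L_1\hat\eta\normstar{g_k}\le\frac{21}{200}\normstar{g_k}\le\frac18\normstar{g_k}.
\]
Lemma~\ref{lem:main} with $U=2\hat\eta L_0\exp(L_1\hat\eta)/\urho$ and $W=0$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

Now $b_{k+1}=1$, and we take $u_k:=0$ and $w_k:=r_k/\alpha$. By~\eqref{eq:residual}, Assumption~\ref{as:hess} and Lemma~\ref{lem:segment},
\[
\normstar{w_k}\le\frac1\alpha\int_0^1\normstar{\phi'(1)-\phi'(t)}dt
\le\frac{\alpha\hat\eta^2}{2}\Big(M_0+\gamma M_1\eta L_0+\gamma M_1\normstar{g_k}\Big).
\]
As $M_1\hat\eta^2\le1/9$, the coefficient of $\normstar{g_k}$ is at most $\frac12\cdot\frac43\cdot\frac19<\frac18$. Also $\gamma\eta\le\frac23\hat\eta\exp(L_1\hat\eta)$. Lemma~\ref{lem:main} with $U=0$ and
\[
W=\frac{\alpha\hat\eta^2}{2}\Big(M_0+\frac23M_1\hat\eta L_0\exp(L_1\hat\eta)\Big)
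\]
proves the theorem. \qed

\end{document}
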